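\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Quasi-Newton Updates from Spectral Bregman Divergences:\\
Global Convergence and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara associated an extension of the BFGS update with each Bregman
divergence on the positive definite matrices. We analyze these updates for the
potentials $\tr h(B)$, where $h''>0$ and $h'(0+)=-\infty$. No explicit update formula
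is available in this generality. We give a growth condition on $h'$ which is necessary
and sufficient for the update to have the self-correcting property of BFGS. Under this
condition, the method with a Wolfe line search converges on uniformly convex functions
from every initial point and matrix, at a linear rate that does not depend on the
dimension. The convergence is Q-superlinear if the Hessian is H\"older continuous at
the minimizer, the Armijo constant is less than $1/2$, and the unit step is tried
first. The von Neumann divergence satisfies the condition. For the $\beta$-divergences,
$\beta\le1$, the condition means $\beta\ge-1$, and this threshold is sharp. For each
$\beta<-1$ we construct a $C^\infty$ uniformly convex function of four variables, an
initial matrix and strong Wolfe steps for which the iterates converge to a
non-stationary point. The proofs rest on the interlacing of eigenvalues.
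\end{abstract}

\section{Introduction}
\label{sec:intro}
The aim of this article is to find out which Bregman geometries on the positive definite
matrices lead to convergent quasi-Newton methods. We consider the problem
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\Real^n,
\end{align*}
for a function $f$ of class $C^2$. A quasi-Newton method keeps a point $x_k$ and a
positive definite matrix $B_k$. With $g_k=\nabla f(x_k)$, it sets
\begin{align*}
 s_k=-\alpha_kB_k^{-1}g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k .
\end{align*}
The step length $\alpha_k>0$ is required to satisfy the Wolfe conditions
\begin{align}
 \label{eqn:wolfe}
 f(x_{k+1})\le f(x_k)+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k,
\end{align}
where $0<c_1<c_2<1$. They imply $s_k^\top y_k>0$. In the strong Wolfe conditions the
second inequality is replaced by $|g_{k+1}^\top s_k|\le c_2|g_k^\top s_k|$.

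Fletcher \cite{fletcher} obtained the BFGS update of $B_k$ from a variational problem.
Kanamori and Ohara \cite{KO1} read this problem as a projection in information geometry,
and extended it to
\begin{align}
 \label{eqn:projection}
 B_{k+1}=\mathop{\mathrm{argmin}}_{B\in\PD(n),\ Bs_k=y_k}
 \big\{\varphi(B)-\varphi(B_k)-\<\nabla\varphi(B_k),B-B_k\>\big\}
\end{align}
for an arbitrary strictly convex potential $\varphi$. The BFGS update is the case
$\varphi(B)=-\log\det B$. At the end of their paper they ask how the numerical behaviour
of such an algorithm is related to the geometry behind it.

The first thing to settle is whether the method converges. Powell \cite{powell} proved
the global convergence of BFGS on convex functions, and Byrd, Nocedal and Yuan \cite{BNY}
extended this to the convex Broyden class without DFP. The DFP method itself can fail
\cite{LWWZY}. Byrd and Nocedal \cite{BN} isolated the reason for the success of BFGS.
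For any sequence of pairs $(s_k,y_k)$ with curvature bounded above and below, the angle
between $s_k$ and $B_ks_k$ stays away from $\pi/2$ at most of the iterations. This is
known as the self-correcting property. Their function $\tr B-\log\det B$ also underlies
the recent complexity bounds for BFGS \cite{JJM,rodomanov}. For \eqref{eqn:projection},
Kanamori and Ohara \cite{KO2} proved convergence on uniformly convex functions when
$\varphi(B)=V(\det B)$ and $-zV'(z)$ lies between two positive constants. In that case
the update is a rescaled BFGS formula. All these convergence proofs compute the trace and
the determinant of $B_{k+1}$ from an explicit formula. They do not apply to the other
standard matrix divergences \cite{DT}, such as the von Neumann divergence, for which we
know of no global convergence theorem.

We treat the potentials $\varphi(B)=\tr h(B)$ with $h''>0$ and $h'(0+)=-\infty$,
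normalized by $h'(1)=0$. We prove that the update is self-correcting if and only if
there are $R>1$ and $c>0$ such that
\begin{align}
 \label{eqn:growth}
 h'(Rt)-h'(t)\ \ge\ c\,\frac{1+h'(t)}{t^2}\qquad\text{for all } t\ge1 .
\end{align}
The speed at which $h'$ diverges at the boundary of the cone plays no role. Under
\eqref{eqn:growth} we obtain global linear convergence on uniformly convex functions,
and Q-superlinear convergence under the usual additional assumptions on the Hessian and
the line search. In the family $h''(t)=t^{\beta-2}$, $\beta\le1$, the condition holds
from the von Neumann potential ($\beta=1$) through BFGS ($\beta=0$) down to the
potential $\tr B^{-1}$ ($\beta=-1$). For every $\beta<-1$ and $n\ge4$ the method can
converge to a non-stationary point from a suitable $B_0$, even if the Hessian is
everywhere arbitrarily close to the identity.

Both directions start from one observation. The matrices $h'(B_k)$ and $h'(B_{k+1})$
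have the same compression to the hyperplane orthogonal to $s_k$, so their eigenvalues
interlace one common sequence. The trace formula of Krein \cite{krein} then takes the
place of the trace and determinant identities of BFGS.

The article is arranged as follows. Section \ref{sec:geometry} describes the updates and
the trace formula. Section \ref{sec:self} characterizes the self-correcting potentials,
and Section \ref{sec:convergence} contains the convergence theorems. The counterexample
is constructed in Section \ref{sec:failure}, and Section \ref{sec:conclusion} lists the
questions that remain. One technical proof is given in the Appendix.

We use the following notation. The set of $n$ by $n$ symmetric positive definite
matrices is $\PD(n)$, where $n\ge2$. We write $\<A,B\>=\tr(AB)$ for symmetric matrices,
$\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean and the operator
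norm. A scalar function acts on a symmetric matrix through its eigenvalues. For $s\ne0$,
the compression $A|_s$ is the symmetric operator on $s^\perp$ whose quadratic form is
the restriction of that of $A$.

\section{Spectral Bregman Divergences and Interlacing of Eigenvalues}
\label{sec:geometry}
We define the class of potentials and describe the update in the dual coordinate
$\nabla\varphi(B)$. Then we express the change of a spectral function under the update.

\subsection{Spectral potentials}
\begin{definition}[spectral potential]
 A spectral potential is a function $h\in C^2(0,\infty)$ such that $h''>0$,
 $\lim_{t\to+0}h'(t)=-\infty$ and $h'(1)=0$. Its divergence on $\PD(n)$ is
 \begin{align*}
  D_h(P,Q)=\tr h(P)-\tr h(Q)-\<h'(Q),P-Q\>.
 \end{align*}
 The inverse function of $h'$, defined on $(-\infty,\sup h')$, is denoted by $b$.
\end{definition}
The limit at zero keeps the update positive definite. The condition $h'(1)=0$ is only a
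normalization, since a linear term in $h$ does not affect $D_h$. If $(p_i,u_i)$ and
$(q_j,v_j)$ are orthonormal systems of eigenpairs of $P$ and $Q$, then
\begin{align}
 \label{eqn:double-sum}
 D_h(P,Q)=\sum_{i,j}(u_i^\top v_j)^2d_h(p_i,q_j),\qquad
 d_h(p,q)=h(p)-h(q)-h'(q)(p-q).
\end{align}

\begin{example}[$\beta$-potential]
 \label{ex:beta}
 For $\beta<1$ let $h'(t)=(1-t^{\beta-1})/(1-\beta)$, and for $\beta=1$ let
 $h'(t)=\log t$. The value $\beta=0$ gives the Kullback--Leibler divergence, and
 $\beta=1$ gives the von Neumann divergence $\tr(P\log P-P\log Q-P+Q)$. Condition
 \eqref{eqn:growth} is clear for $\beta=1$. For $\beta<1$ the function $h'$ is bounded
 on $[1,\infty)$, and $h'(Rt)-h'(t)$ is a positive multiple of $t^{\beta-1}$. Hence
 \eqref{eqn:growth} holds if and only if $\beta\ge-1$.
\end{example}

\begin{example}
 Suppose that $a(t)=t^3h''(t)$ is nondecreasing on $[1,\infty)$. Then
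 $1+h'(t)\le a(t)(1/a(1)+1/2)$ and $h'(2t)-h'(t)\ge 3a(t)/(8t^2)$ for $t\ge1$, so
 \eqref{eqn:growth} holds. This covers the Frobenius potential with a logarithmic
 barrier, $h(t)=t^2/2-\log t$.
\end{example}

\subsection{The update in the dual coordinate}
The next lemma is the optimality condition of \cite[Theorem 3]{KO1}, written for
spectral potentials and supplemented by existence.
\begin{lemma}
 \label{lem:update}
 Let $h$ be a spectral potential, $B\in\PD(n)$, $s^\top y>0$, and
 $\mathcal{M}=\{P\in\PD(n)\mid Ps=y\}$. Then $D_h(\cdot,B)$ has a unique minimizer
 $B_+=B^h[B;s,y]$ on $\mathcal{M}$. It is the only matrix in $\mathcal{M}$ with
 \begin{align}
  \label{eqn:compression}
  h'(B_+)|_s=h'(B)|_s .
 \end{align}
 Moreover, $D_h(P,B)=D_h(P,B_+)+D_h(B_+,B)$ for all $P\in\mathcal{M}$.
\end{lemma}
\begin{proof}
 The set $\mathcal{M}$ contains the BFGS update, so it is not empty. The closure of
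 $\tr h(\cdot)$ is a convex function of Legendre type \cite{lewis}. For such a function,
 the Bregman projection of an interior point onto a closed convex set that meets the
 interior of the domain exists, is unique, and lies in the interior
 \cite[Theorem 3.12]{BB}. By convexity, $B_+\in\mathcal{M}$ is the minimizer if and only
 if $h'(B_+)-h'(B)$ is orthogonal to all symmetric $X$ with $Xs=0$. This is
 \eqref{eqn:compression}. Finally,
 $D_h(P,B)-D_h(P,B_+)-D_h(B_+,B)=\<h'(B_+)-h'(B),P-B_+\>=0$.
\end{proof}
We call the quasi-Newton method with $B_{k+1}=B^h[B_k;s_k,y_k]$ the $h$-BFGS method.

\subsection{A trace formula}
Let $\Theta$ be a symmetric matrix with eigenvalues $\theta_1\le\dots\le\theta_n$ and
orthonormal eigenvectors $v_i$, and let $s$ be a unit vector. The eigenvalues $z_i$ of
$\Theta|_s$ satisfy $\theta_i\le z_i\le\theta_{i+1}$. Let $\mu$ be the probability
measure that puts the mass $(v_i^\top s)^2$ at $\theta_i$. By Cramer's rule,
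\begin{align}
 \label{eqn:cauchy}
 \Gamma(\zeta):=s^\top(\zeta I-\Theta)^{-1}s=\int\frac{d\mu(\theta)}{\zeta-\theta}
 =\frac{\prod_{i=1}^{n-1}(\zeta-z_i)}{\prod_{i=1}^{n}(\zeta-\theta_i)} .
\end{align}
We put $\Omega=\{x\in\Real\mid x\Gamma(x)<0\}$. This is a finite union of intervals
contained in the convex hull of $0$ and the spectrum. The following lemma is the
finite-dimensional case of Krein's trace formula \cite{krein}; see also Kerov
\cite{kerov}.

\begin{lemma}
 \label{lem:krein}
 If $F$ is absolutely continuous on that convex hull and $F(0)=0$, then
 \begin{align}
  \label{eqn:trace}
  \tr F(\Theta)-\tr F(\Theta|_s)=\int_\Omega\sgn(x)F'(x)\,dx .
 \end{align}
 In particular, for non-real $\zeta$,
 \begin{align}
  \label{eqn:exp}
  \Gamma(\zeta)=\frac1\zeta\exp\int_\Omega\frac{\sgn(x)}{\zeta-x}\,dx .
 \end{align}
\end{lemma}
\begin{proof}
 Let $x$ differ from all $\theta_i$ and $z_i$. By interlacing,
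 $N(x)=\#\{\theta_i>x\}-\#\{z_i>x\}$ is $0$ or $1$, and by \eqref{eqn:cauchy} the sign
 of $\Gamma(x)$ is $(-1)^{N(x)}$. Writing $F(\theta)=\int_0^\theta F'$, we see that the
 left side of \eqref{eqn:trace} equals $\int_{x>0}NF'\,dx-\int_{x<0}(1-N)F'\,dx$. This
 is the right side. For \eqref{eqn:exp}, take $F(x)=-\log(1-x/\zeta)$.
\end{proof}

Now let $h$ be a spectral potential. For $B\in\PD(n)$ and $s\ne0$, let $\Omega(B,s)$ be
the set $\Omega$ belonging to $\Theta=h'(B)$ and $s/\|s\|$. We define
\begin{align*}
 w(x)=\frac{1+b(x)^2}{1+|x|},\qquad
 \Psi(B)=\sum_{i=1}^n\bigg|\int_0^{\theta_i}w(x)\,dx\bigg|,\qquad
 E(B,s)=\int_{\Omega(B,s)}w(x)\,dx .
\end{align*}
Both $\Psi$ and $E$ are non-negative, and $\Psi(I)=0$. Apply \eqref{eqn:trace} with
$F'=w\sgn$ to $h'(B)$ and to $h'(B_+)$, where $B_+=B^h[B;s,y]$. The compressions cancel
by \eqref{eqn:compression}, and we obtain the identity
\begin{align}
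 \label{eqn:balance}
 \Psi(B_+)-\Psi(B)=E(B_+,s)-E(B,s).
\end{align}

\begin{example}
 For the Kullback--Leibler divergence, an eigenvalue $t$ of $B$ contributes about $t/2$
 to $\Psi$ when $t$ is large, and about $\log(1/t)$ when $t$ is small. Thus $\Psi$
 behaves like the function of Byrd and Nocedal. For the von Neumann divergence the
 contributions are about $t^2/(2\log t)$ and $\log\log(1/t)$.
\end{example}

\section{Self-Correcting Property of Update Formulae}
\label{sec:self}
No objective function appears in this section. We consider arbitrary sequences
\begin{align}
 \label{eqn:pairs}
 B_{k+1}=B^h[B_k;s_k,y_k],\qquad s_k^\top y_k\ge m\|s_k\|^2>0,\qquad
 \|y_k\|\le M\|s_k\|,
\end{align}
and we write $\cos\vartheta_k=s_k^\top B_ks_k/(\|s_k\|\,\|B_ks_k\|)$.

\begin{definition}[self-correcting potential]
 A spectral potential is self-correcting if for all $0<m\le M$ there is $\sigma>0$ such
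 that every sequence \eqref{eqn:pairs}, in every dimension, satisfies
 \begin{align*}
  \liminf_{k\to\infty}\frac1k\,\#\{j<k\mid\cos\vartheta_j\ge\sigma\}\ge\frac12 .
 \end{align*}
\end{definition}

\begin{theorem}
 \label{thm:self}
 A spectral potential $h$ is self-correcting if and only if \eqref{eqn:growth} holds for
 some $R>1$ and $c>0$. In that case, for each $\eta\in(0,1)$ there is $\sigma>0$,
 depending only on $h,m,M,\eta$, such that every sequence \eqref{eqn:pairs} satisfies
 \begin{align}
  \label{eqn:count}
  \#\{j<k\mid\cos\vartheta_j<\sigma\}\le\eta\,(k+\Psi(B_0))\qquad\text{for all }k.
 \end{align}
 Otherwise the property fails already for $n=2$.
\end{theorem}

The proof uses two lemmas. Together they say that, under \eqref{eqn:growth}, a bound on
$E(B,s)$ is equivalent to a lower bound on $s^\top Bs$ and an upper bound on $\|Bs\|$.
In both lemmas $s$ is a unit vector, and $\mu,\Gamma,\Omega$ belong to $h'(B)$ and $s$.
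Thus $s^\top Bs=\int b\,d\mu$ and $\|Bs\|^2=\int b^2d\mu$.

\begin{lemma}
 \label{lem:upper}
 Let $h$ be any spectral potential. There is $C\ge1$, depending only on $h,m,M$, such
 that $s^\top Bs\ge m$ and $\|Bs\|\le M$ imply $E(B,s)\le C$.
\end{lemma}
\begin{proof}
 Put $\theta_-=h'(\min\{m/4,1/2\})<0$ and $\theta_+=h'(\max\{4M^2/m,2\})>0$. Each of the
 regions $\theta<\theta_-$ and $\theta>\theta_+$ contributes at most $m/4$ to
 $\int b\,d\mu$. The Cauchy--Schwarz inequality therefore gives
 \begin{align*}
  \mu([\theta_-,\theta_+])\ge\mu_0:=m^2/(4M^2).
 \end{align*}

 Fix $u\ge\theta_+$. Let $r_1<\dots<r_N$ be the atoms of $\mu$ in $(u,\infty)$, and let
 $\mu_u$ be their total mass. For $x>u$ we have
 \begin{align*}
  \Gamma(x)\ge\widetilde\Gamma(x)
  :=\frac{\mu_0}{x-\theta_-}+\sum_{j=1}^N\frac{\mu(\{r_j\})}{x-r_j}
  =\frac{\mu_0+\mu_u}{x-\theta_-}\prod_{j=1}^N\frac{x-l_j}{x-r_j},
 \end{align*}
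 where the zeros $l_j$ satisfy $\theta_-<l_1<r_1<l_2<\dots<r_N$. Hence
 $\Omega\cap(u,\infty)$ is contained in the union of the intervals $(l_j,r_j)$. Comparing
 the residues at $\theta_-$, we find
 $\prod_j(r_j-\theta_-)/(l_j-\theta_-)=1+\mu_u/\mu_0$. It follows that
 \begin{align}
  \label{eqn:tail}
  \int_{\Omega\cap(u,\infty)}\frac{dx}{x-\theta_-}
  \le\log\Big(1+\frac{\mu_u}{\mu_0}\Big)\le\frac{\mu((u,\infty))}{\mu_0}.
 \end{align}
 Since \eqref{eqn:tail} holds for all $u\ge\theta_+$, and $1+b^2$ is positive and
 increasing, integration over the level sets of $1+b^2$ yields
 \begin{align*}
  \int_{\Omega\cap(\theta_+,\infty)}\frac{1+b(x)^2}{x-\theta_-}\,dx
  \le\frac1{\mu_0}\int(1+b^2)\,d\mu\le\frac{1+M^2}{\mu_0}.
 \end{align*}
 So the region $x>\theta_+$ contributes at most $(1+|\theta_-|)(1+M^2)/\mu_0$ to $E(B,s)$.

 The proof of \eqref{eqn:tail}, applied to $-h'(B)$, gives
 \begin{align*}
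  \int_{\Omega\cap(-\infty,\theta_-)}\frac{dx}{\theta_+-x}\le\frac1{\mu_0}.
 \end{align*}
 We have $b<1$ on this region, so it contributes at most $2(1+\theta_+)/\mu_0$. The
 remaining region contributes at most $\int_{\theta_-}^{\theta_+}w\,dx$.
\end{proof}

\begin{lemma}
 \label{lem:lower}
 Suppose that \eqref{eqn:growth} holds. For each $K>0$ there are $m',M'>0$, depending
 only on $h$ and $K$, such that $E(B,s)\le K$ implies $s^\top Bs\ge m'$ and
 $\|Bs\|\le M'$.
\end{lemma}
\begin{proof}
 We evaluate \eqref{eqn:exp} at the imaginary unit $\mathrm{i}$. Since
 $|x|/(1+x^2)\le2w(x)$,
 \begin{align*}
  |\Gamma(\mathrm{i})|=\exp\Big(-\int_\Omega\frac{|x|}{1+x^2}\,dx\Big)\ge e^{-2K}.
 \end{align*}
 By \eqref{eqn:cauchy}, $|\Gamma(\mathrm{i})|\le\mu([-U,\infty))+1/U$ for every $U>0$.
 With $U=2e^{2K}$ we get $\mu([-U,\infty))\ge1/U$, and so $s^\top Bs\ge m':=b(-U)/U$.

 For the upper bound, fix $t\ge2$ and put $u=h'(t)>0$. Up to finitely many points,
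 $\Omega\cap(u,\infty)$ is a union of intervals $(l_j,r_j)$ with
 $u\le l_1<r_1<l_2<\cdots$. Splitting the integral in \eqref{eqn:exp} at $u$ gives
 \begin{align*}
  \Gamma(\zeta)=\frac{e^{L(\zeta)}}{\zeta}\,Q(\zeta),\qquad
  L(\zeta)=\int_{\Omega\cap(-\infty,u)}\frac{\sgn(x)}{\zeta-x}\,dx,
 \end{align*}
 where
 \begin{align*}
  Q(\zeta)=\prod_j\frac{\zeta-l_j}{\zeta-r_j}=1+\sum_j\frac{\rho_j}{\zeta-r_j}.
 \end{align*}
 The residues $\rho_j$ are positive because the $l_j$ and $r_j$ interlace. Evaluating
 $Q$ at zero, we obtain
 \begin{align*}
  \sum_j\frac{\rho_j}{r_j}=1-\prod_j\frac{l_j}{r_j}\le\sum_j\log\frac{r_j}{l_j}
  =\int_{\Omega\cap(u,\infty)}\frac{dx}{x}.
 \end{align*}
 The function $L$ is analytic for $\mathrm{Re}\,\zeta>u$. Hence the atoms of $\mu$ in
 $(u,\infty)$ are the points $r_j$, and their masses are $e^{L(r_j)}\rho_j/r_j$.

 Suppose that $r_j\ge h'(Rt)$. For $0<x<u$ we have $1<b(x)<t$, and \eqref{eqn:growth}
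 gives
 \begin{align*}
  r_j-x\ge h'(Rb(x))-h'(b(x))\ge c\,\frac{1+x}{b(x)^2}\ge\frac{c}{w(x)} .
 \end{align*}
 The part $x<0$ of the integral $L(r_j)$ is non-positive, so $L(r_j)\le K/c$. We have
 shown that
 \begin{align*}
  \mu(\{b\ge Rt\})\le e^{K/c}\int_{\Omega\cap\{b>t\}}\frac{dx}{x}\qquad(t\ge2).
 \end{align*}
 Multiplying by $2t$ and integrating over $t\ge2$, we conclude that
 \begin{align*}
  \frac{\|Bs\|^2}{R^2}-4\le e^{K/c}\int_{\Omega\cap\{b>2\}}\frac{b(x)^2}{x}\,dx
  \le e^{K/c}\Big(1+\frac1{h'(2)}\Big)K .
 \end{align*}
 This defines $M'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:self}]
 Suppose that \eqref{eqn:growth} holds. Since $B_{j+1}s_j=y_j$, Lemma \ref{lem:upper}
 gives $E(B_{j+1},s_j)\le C$. Summing \eqref{eqn:balance} and using $\Psi\ge0$, we get
 \begin{align*}
  \sum_{j<k}E(B_j,s_j)\le Ck+\Psi(B_0).
 \end{align*}
 Hence at most $\eta(k+\Psi(B_0))$ of these terms exceed $K=C/\eta$. At all other
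 indices Lemma \ref{lem:lower} gives $\cos\vartheta_j\ge\sigma:=m'/M'$. This proves
 \eqref{eqn:count}, and the choice $\eta=1/2$ shows that $h$ is self-correcting.

 Conversely, suppose that \eqref{eqn:growth} fails for all $R$ and $c$, and fix $N>1$.
 The positive continuous function $t^2(h'(N^2t)-h'(t))/(1+h'(t))$ has infimum zero on
 $[1,\infty)$, so its lower limit at infinity is zero. We can therefore choose $t\ge N^2$
 with
 \begin{align}
  \label{eqn:flat}
  1-h'(t)/h'(N^2t)\le(N^2t)^{-2}.
 \end{align}
 Let $B\in\PD(2)$ have eigenvalues $1$ and $\Lambda>1$. Let $s$ be a unit vector whose
 squared component along the eigenvector for $\Lambda$ is $\varepsilon$. Then $h'(B)|_s$
 is the number $(1-\varepsilon)h'(\Lambda)$. Let $B_+$ be a matrix of the same kind, with
 parameters $\Lambda_+,\varepsilon_+$ relative to the same $s$, and put $y=B_+s$. By
 Lemma \ref{lem:update}, $B_+=B^h[B;s,y]$ provided that
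 \begin{align}
  \label{eqn:two-dim}
  (1-\varepsilon)h'(\Lambda)=(1-\varepsilon_+)h'(\Lambda_+).
 \end{align}
 If $\varepsilon_+\le\Lambda_+^{-2}$, the pair $(s,y)$ satisfies \eqref{eqn:pairs} with
 $m=1$ and $M=\sqrt2$.

 We let $\Lambda$ run periodically through $t,\,N^2t,\,Nt$. In the step from $t$ to
 $N^2t$ we take $\varepsilon=0$. Then $\varepsilon_+\le\Lambda_+^{-2}$ by
 \eqref{eqn:flat} and \eqref{eqn:two-dim}. In the other two steps $\Lambda_+=\Lambda/N$,
 and we take $\varepsilon_+=\Lambda_+^{-2}$. The same two relations give
 $N^2/\Lambda^2\le\varepsilon\le2N^2/\Lambda^2$. Hence
 $s^\top Bs\le1+\varepsilon\Lambda\le3$ and $\|Bs\|\ge\Lambda\sqrt\varepsilon\ge N$. So
 two thirds of the steps have $\cos\vartheta_k\le3/N$. As $N$ is arbitrary, $h$ is not
 self-correcting.
\end{proof}

\section{Convergence of quasi-Newton Methods based on Spectral Potentials}
\label{sec:convergence}
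We return to the minimization of $f$, under the assumption used in \cite{KO2}.
\begin{assumption}
 \label{ass}
 The function $f$ is of class $C^2$, the set $\{x\mid f(x)\le f(x_0)\}$ is convex, and
 $mI\preceq\nabla^2f(x)\preceq MI$ on this set, where $m>0$.
\end{assumption}
Let $x^*$ be the minimizer. We suppose that $g_k\ne0$ for all $k$, since otherwise the
method stops at $x^*$. The matrix $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ satisfies
$G_ks_k=y_k$. Hence \eqref{eqn:pairs} holds, and $\vartheta_k$ is the angle between $s_k$
and $-g_k$.

\begin{theorem}[global linear convergence]
 \label{thm:linear}
 Let $h$ be a spectral potential satisfying \eqref{eqn:growth}, and let Assumption
 \ref{ass} hold. There is $r\in(0,1)$, depending only on $h,m,M,c_1,c_2$, such that the
 $h$-BFGS method with any $B_0\in\PD(n)$ and any steps satisfying \eqref{eqn:wolfe} obeys
 \begin{align*}
  f(x_k)-f(x^*)\le r^{\,k-\Psi(B_0)}\big(f(x_0)-f(x^*)\big)\qquad\text{for all }k.
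 \end{align*}
 In particular, for $B_0=I$ the whole bound is independent of $n$.
\end{theorem}
\begin{proof}
 The second Wolfe condition gives
 $M\|s_k\|^2\ge s_k^\top y_k\ge(1-c_2)|g_k^\top s_k|$. With the first condition this
 yields
 \begin{align}
  \label{eqn:decrease}
  f(x_{k+1})\le f(x_k)-\frac{c_1(1-c_2)}{M}\|g_k\|^2\cos^2\vartheta_k .
 \end{align}
 Uniform convexity gives $\|g_k\|^2\ge2m(f(x_k)-f(x^*))$. By \eqref{eqn:count} with
 $\eta=1/2$, at least $(k-\Psi(B_0))/2$ indices $j<k$ have $\cos\vartheta_j\ge\sigma$.
 The claim follows with $r^2=1-2c_1(1-c_2)\sigma^2m/M$.
\end{proof}

The usual route to superlinear convergence is to bound $B_k$ and $B_k^{-1}$ by a bounded
deterioration inequality \cite{BDM}. Only half of it is available here. For the
$\beta$-potentials with $\beta<0$, the divergence $D_h(G,B)$ stays bounded when an
eigenvalue of $B$ tends to infinity. The proof below uses Theorem \ref{thm:self} in place
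of an upper bound on $B_k$.

\begin{theorem}[superlinear convergence]
 \label{thm:superlinear}
 In the setting of Theorem \ref{thm:linear}, suppose also that $\nabla^2f$ is H\"older
 continuous at $x^*$, that $c_1<1/2$, and that $\alpha_k=1$ whenever this value satisfies
 \eqref{eqn:wolfe}. Then $\alpha_k=1$ for all large $k$, and
 $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.
\end{theorem}
\begin{proof}
 Put $H_k=B_k^{-1}$ and $\epsilon_k=\|H_{k+1}-H_k\|$. We first show that $H_k$ is bounded
 and that $\epsilon_k\to0$. For $G,G+X\in\PD(n)$ we have
 \begin{align}
  \label{eqn:shift}
  D_h(G+X,B)=D_h(G,B)+\tr h(G+X)-\tr h(G)-\<h'(B),X\>.
 \end{align}
 Let $mI\preceq G\preceq MI$. The left side is non-negative whenever $\|X\|_F\le m/2$,
 and hence $\|h'(B)\|_F\le C_1(1+D_h(G,B))$ with a constant $C_1$. Now apply
 \eqref{eqn:shift} with $G=G_k$, $X=G_{k+1}-G_k$ and $B=B_{k+1}$, and use the last
 statement of Lemma \ref{lem:update} with $P=G_k$. For $\Delta_k=1+D_h(G_k,B_k)$ this
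 gives
 \begin{align*}
  \Delta_{k+1}\le(1+C_2\|G_{k+1}-G_k\|_F)\big(\Delta_k-D_h(B_{k+1},B_k)\big).
 \end{align*}
 The series $\sum_k\|G_{k+1}-G_k\|_F$ converges, by Theorem \ref{thm:linear} and H\"older
 continuity. So $\Delta_k$ is bounded and $\sum_kD_h(B_{k+1},B_k)<\infty$. Consequently
 $h'(B_k)$ is bounded, and $B_k\succeq\lambda I$ for some $\lambda>0$.

 Fix $\epsilon>0$. If $p,q\ge\lambda$ and $|1/p-1/q|\ge\epsilon$, then
 $\min\{p,q\}\le1/\epsilon$ and $|p-q|\ge\epsilon\lambda^2$. The value $d_h(p,q)$
 increases with the larger of its two arguments. By compactness it is therefore at least
 some $\delta>0$ for all such pairs. The quantity $\|P^{-1}-Q^{-1}\|_F^2$ has an
 expansion like \eqref{eqn:double-sum}, with $(1/p-1/q)^2$ in place of $d_h(p,q)$. Thus
 \begin{align*}
  \epsilon_k^2\le n\epsilon^2+D_h(B_{k+1},B_k)/(\delta\lambda^2),
 \end{align*}
 and $\epsilon_k\to0$ follows.

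 Next we study the ratio $\omega_k=\|H_kg_k\|/\|g_k\|$. From $s_k=H_{k+1}y_k$ we get
 $\cos\vartheta_k\le M(\omega_k+\epsilon_k)$. From $f(x_{k+1})\le f(x_k)$ we get
 $\|s_k\|\le(2/m)\|g_k\|\cos\vartheta_k$. Also $H_{k+1}g_{k+1}=H_{k+1}g_k+s_k$. Hence
 there is $C_3\ge1$ with
 \begin{align}
  \label{eqn:slow}
  \max\Big\{\cos\vartheta_k,\ \frac{\|y_k\|}{\|g_k\|},\
  \frac{\omega_{k+1}\|g_{k+1}\|}{\|g_k\|}\Big\}\le C_3(\omega_k+\epsilon_k).
 \end{align}
 Let $\sigma$ be as in the proof of Theorem \ref{thm:linear}, and choose $\omega>0$ with
 $5C_3^2\omega<\min\{1/2,\sigma\}$.

 Consider the indices with $\omega_k\ge\omega$, and let $d_k=-H_kg_k$. Since
 $H_{k+1}G_kd_k=d_k$ and $\|g_k\|\le\|d_k\|/\omega$,
 \begin{align*}
  g_k^\top d_k+d_k^\top G_kd_k=g_k^\top(H_{k+1}-H_k)G_kd_k=o(\|d_k\|^2).
 \end{align*}
 We have $d_k\to0$ and $G_k\to\nabla^2f(x^*)$. Taylor's formula then gives
 \begin{align*}
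  f(x_k+d_k)-f(x_k)=\big(\tfrac12+o(1)\big)g_k^\top d_k,\qquad
  \nabla f(x_k+d_k)^\top d_k=o(|g_k^\top d_k|).
 \end{align*}
 So the unit step is taken when $k$ is large, and then
 $H_{k+1}g_{k+1}=(H_{k+1}-H_k)g_k$. For all large $k$ we thus have
 \begin{align}
  \label{eqn:fast}
  \omega_k\ge\omega\quad\Longrightarrow\quad
  \alpha_k=1\ \text{ and }\ \omega_{k+1}\|g_{k+1}\|\le\epsilon_k\|g_k\| .
 \end{align}

 Take $k_0$ such that \eqref{eqn:fast} and $\epsilon_k\le\omega$ hold for $k\ge k_0$.
 Suppose that $\omega_k\le4C_3\omega$ for some $k\ge k_0$. By \eqref{eqn:slow},
 $\cos\vartheta_k<\sigma$ and $\|g_{k+1}\|\ge\|g_k\|/2$. If $\omega_k\le\omega$, then
 \eqref{eqn:slow} gives $\omega_{k+1}\le4C_3\omega$. If $\omega_k\ge\omega$, then
 \eqref{eqn:fast} gives $\omega_{k+1}\le2\omega$. By induction $\cos\vartheta_j<\sigma$
 for all $j\ge k$, which contradicts Theorem \ref{thm:self}. Therefore $\omega_k>\omega$
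 for all $k\ge k_0$. Now \eqref{eqn:fast} gives $\alpha_k=1$ and
 $\|g_{k+1}\|/\|g_k\|\le\epsilon_k/\omega\to0$. The theorem follows, because
 $m\|x_k-x^*\|\le\|g_k\|\le M\|x_k-x^*\|$.
\end{proof}

\begin{remark}
 Theorem \ref{thm:self} also carries the cautious update of Li and Fukushima \cite{LF}
 over to every spectral potential with \eqref{eqn:growth}. Let $f$ be bounded below with
 a Lipschitz gradient, but not necessarily convex. Use Wolfe steps, and skip the update
 unless $s_k^\top y_k\ge\|g_k\|\,\|s_k\|^2$. Then $\inf_k\|g_k\|=0$. Otherwise the pairs
 that are used satisfy \eqref{eqn:pairs}, so $\cos\vartheta_k$ is bounded away from zero
 on a subsequence, either by Theorem \ref{thm:self} or because $B_k$ is eventually
 constant. This contradicts \eqref{eqn:decrease}.
\end{remark}

\section{Nonconvergence beyond the Threshold}
\label{sec:failure}
The pairs in the second half of the proof of Theorem \ref{thm:self} were chosen freely.
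We now show that, for the $\beta$-potentials, the loss of self-correction occurs in an
actual run of the method and prevents convergence to the minimizer.

\begin{theorem}
 \label{thm:failure}
 Let $h$ be the $\beta$-potential with $\beta<-1$. Let $n\ge4$, $0<c_1<c_2<1$ and
 $0<\epsilon<1$.
 \begin{description}
  \item[(i)] There are $f\in C^\infty(\Real^n)$ with $\|\nabla^2f-I\|\le\epsilon$
   everywhere, $x_0\in\Real^n$ and $B_0\in\PD(n)$ with the following property. In the
   $h$-BFGS method, the step length $\alpha_k=1-c_1$ satisfies the strong Wolfe
   conditions at every iteration, and $x_k$ converges to a point at which
   $\nabla f\ne0$.
  \item[(ii)] If $c_1<1/2$, the same holds with $\alpha_k=1$ and $f\in C^2(\Real^n)$.
 \end{description}
\end{theorem}

Together with Theorem \ref{thm:linear} and Example \ref{ex:beta}, this gives the
following dichotomy.
\begin{corollary}
 Let $n\ge4$ and $\beta\le1$. The $h$-BFGS method with the $\beta$-potential converges to
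 $x^*$ for all $f$ and $x_0$ satisfying Assumption \ref{ass}, all $B_0\in\PD(n)$ and all
 Wolfe steps, if and only if $\beta\ge-1$.
\end{corollary}

The rest of the section proves Theorem \ref{thm:failure}. As in earlier counterexamples
for quasi-Newton methods \cite{dai}, we construct the iterates first and fit a function
to them afterwards. We may take $n=4$. Further variables can be added with the term
$\frac12\sum x_i^2$, the initial value zero and an identity block in $B_0$; by Lemma
\ref{lem:update} they never move. Put
\begin{align*}
 q=1-\beta>2,\qquad p=2/q\in(0,1).
\end{align*}
Condition \eqref{eqn:compression} now reads $(B_+^{-q})|_s=(B^{-q})|_s$.

\subsection{Matrices with widely separated eigenvalues}
Fix a small $\tau>0$, depending only on $p$, and put $\rho=1+\tau^2$. The iteration will
consist of cycles of six steps, numbered by $\nu\ge\nu_0$ with $\nu_0$ large. In cycle
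$\nu$ we use the scale $A=\rho^\nu$. A positive quantity has \emph{order} $a$ if it
equals $\exp(aA+O(\nu^2))$. A quantity is \emph{negligible} if it is $O(e^{-c'A})$ for
some $c'>0$. The constants do not depend on $\nu$ or $\nu_0$. The next lemma is proved in
Appendix \ref{app}.

\begin{lemma}
 \label{lem:graded}
 Let $a_1>\dots>a_r>a_{r+1}=0$ be fixed. Let $B\in\PD(r+1)$ have eigenvalues $\Lambda_i$
 of order $a_i$ and orthonormal eigenvectors $v_i$. Let $s$ be a unit vector, and let
 $z_1\le\dots\le z_r$ be the eigenvalues of $(B^{-q})|_s$, with unit eigenvectors
 $\hat v_i$.
 \begin{description}
  \item[(a)] If $\Lambda_i|v_i^\top s|$ has order $0$ for all $i\le r$, then $z_i^{-1/q}$
   has order $d_i=pa_i+(1-p)a_{i+1}$.
  \item[(b)] Suppose that $z_i^{-1/q}$ has a fixed order $d_i\in(a_{i+1},a_i)$ for all
   $i\le r$. Then $\hat v_i=\pm v_i$ and $s=\pm v_{r+1}$ up to negligible errors. Up to a
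   negligible relative error,
   \begin{align}
    \label{eqn:weights}
    (v_i^\top s)^2=\prod_{j=i}^rz_j\Lambda_{j+1}^q .
   \end{align}
   In particular, $\Lambda_i|v_i^\top s|$ has order $-t_i/p$ for $i\le r$, where
   \begin{align}
    \label{eqn:slack}
    t_i=\sum_{j\ge i}d_j-\Big(pa_i+\sum_{j>i}a_j\Big).
   \end{align}
 \end{description}
\end{lemma}
For the values $d_i$ in part (a), all $t_i$ vanish.

We also need the converse of the interlacing theorem \cite[Section 4.3]{HJ}. Let
$s\in\Real^{r+1}$ be a unit vector, and let $Z$ be a symmetric operator on $s^\perp$ with
orthonormal eigenpairs $(z_i,\hat v_i)$. Let
$0<\kappa_1<z_1<\kappa_2<\dots<z_r<\kappa_{r+1}$. Then the symmetric matrix $K$ given by
\begin{align}
 \label{eqn:inverse}
 K|_s=Z,\qquad s^\top Ks=\sum_j\kappa_j-\sum_jz_j,\qquad
 (s^\top K\hat v_i)^2=-\frac{\prod_j(z_i-\kappa_j)}{\prod_{j\ne i}(z_i-z_j)}
\end{align}
has the eigenvalues $\kappa_j$. The signs of $s^\top K\hat v_i$ are free, and for fixed
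signs $K$ depends continuously on the $\kappa_j$. An eigenvector $v_i$ for $\kappa_i$
satisfies $(s^\top K\hat v_i)(v_i^\top s)=(\kappa_i-z_i)\,\hat v_i^\top v_i$. So, with
the orientation $\hat v_i^\top v_i>0$, we can prescribe the sign of each $v_i^\top s$,
$i\le r$.

\subsection{A cycle of six steps}
We count the iterations from $k=6\nu_0$, so that cycle $\nu$ starts at $k=6\nu$. In the
two parts of the theorem we use the parameters
\begin{align*}
 \text{(i)}\quad\alpha=1-c_1,\ \ \ell_k=1,\ \ \pi_k=c_1^k;\qquad\quad
 \text{(ii)}\quad\alpha=1,\ \ \ell_k=1+1/k,\ \ \pi_k=(k!)^{-2}.
\end{align*}
In both cases $\pi_k$ has order $0$, and $\pi_{k+1}=(1-\alpha\ell_{k+1}/\ell_k)\pi_k$.

The matrix $B_k$ will have the eigenvalue $\Lambda_0=\ell_k$ and three eigenvalues
$\Lambda_1,\Lambda_2,\Lambda_3$ of distinct positive orders $a=(a_1,a_2,a_3)$, with
orthonormal eigenvectors $v_0,\dots,v_3$. These labels follow the eigenvectors and are not
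sorted by size. We write $g_k=\sum_j\gamma_jv_j$. In every step we put
$s_k=-\alpha B_k^{-1}g_k$, choose $B_{k+1}$ so that $B_{k+1}^{-q}$ and $B_k^{-q}$ have
the same compression to $s_k^\perp$, and define
\begin{align*}
 y_k=B_{k+1}s_k,\qquad g_{k+1}=g_k+y_k .
\end{align*}
By Lemma \ref{lem:update}, $B_{k+1}$ is then exactly the update $B^h[B_k;s_k,y_k]$.

Table \ref{tab} lists the states $k=6\nu+i$ of one cycle. At the start of the cycle we
assume that $\Lambda_j=e^{a_jA}$ exactly for $j=1,2,3$, that $\gamma_1,\gamma_2,\gamma_3$
differ from the listed values by at most $\delta/2$, and that
$1/2\le\gamma_0/\pi_k\le2$. The first cycle starts with the listed values and
$\gamma_0=\pi_k$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{c|l|l|l}
 $i$ & orders $a^{(i)}$ & $(\gamma_1,\gamma_2,\gamma_3)$ & orders $d^{(i)}$\\ \hline
 0 & $(2-p,\ 1+p\tau,\ p^2)$ & $\approx(1,\delta,\delta)$ & $T(a^{(0)})$\\
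 1 & $(2-p,\ 1+p\tau,\ p^2)$ & $(1+\delta,0,0)$ & $(2p-p^2,\ 1+p\tau,\ p^2)$\\
 2 & $(1,\ 1+\tau,\ p)$ & $(1,\delta,\delta)$ & $(2p-p^2,\ 1+p\tau,\ p^2)$\\
 3 & $(1,\ 1+\tau,\ p)$ & $(1+\delta,0,2\delta)$ & $(2p-p^2,\ 1+\tau,\ p^2)$\\
 4 & $(1,\ 1+\tau/p,\ p)$ & $(1,\delta',\delta')$ & $(2p-p^2,\ 1+\tau,\ p^2)$\\
 5 & $(2-p-p\tau-\tau^2,\ 1+\tau,\ p^2+p^2\tau)$ & $\approx(1,\delta',\delta')$
   & $T(a^{(5)})$\\
 6 & $\rho\,a^{(0)}$ & $\approx(1,\delta',\delta')$ &
\end{tabular}
\caption{The states of cycle $\nu$. Here $\delta=e^{-\nu^2}$ and
$\delta'=e^{-(\nu+1)^2}$.}
\label{tab}
\end{table}

\paragraph{The compressions.}
For a triple $a$ of distinct positive numbers, put $T(a)_j=pa_j+(1-p)a_j^-$. Here $a_j^-$
is the next smaller entry of $a$, or $0$ if $a_j$ is the smallest. Suppose that state
$i\le5$ has been reached. Then $s_k=-(\alpha\gamma_0/\ell_k)v_0$ up to a negligible
error, so $\|s_k\|$ has order $0$. Moreover $\Lambda_jv_j^\top s_k=-\alpha\gamma_j$. If
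$\gamma_j=0$, then $(\Lambda_j^{-q},v_j)$ is an eigenpair of $(B_k^{-q})|_{s_k}$. On the
span of the other eigenvectors, both parts of Lemma \ref{lem:graded} apply. Hence the
compression has eigenpairs $(z_j,\hat v_j)$, $j=1,2,3$, such that $\hat v_j-v_j$ is
negligible and $z_j^{-1/q}$ has the order $d_j^{(i)}$ shown in the last column.

\paragraph{The first four steps.}
The table has been arranged so that
\begin{align*}
 d^{(i)}=T(a^{(i+1)}),\qquad i=0,1,2,3.
\end{align*}
Let $\Lambda_j^+$, $j=1,2,3$, be any numbers of orders $a_j^{(i+1)}$, and let
$\Lambda_0^+=\ell_{k+1}$. The numbers $(\Lambda_j^+)^{-q}$ strictly interlace the $z_j$,
so \eqref{eqn:inverse} defines $B_{k+1}=K^{-1/q}$. By Lemma \ref{lem:graded}(b), its
eigenvectors $v_j^+$, suitably oriented, differ negligibly from the $v_j$.

We choose the $\Lambda_j^+$ so that $g_{k+1}$ has exactly the components $\gamma_j^+$
listed for state $i+1$. This means
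\begin{align*}
 \Lambda_j^+(v_j^+)^\top s_k=\gamma_j^+-(v_j^+)^\top g_k,\qquad j=1,2,3.
\end{align*}
The right side equals $\gamma_j^+-\gamma_j$ up to a negligible error, and the table shows
that $\delta'\le|\gamma_j^+-\gamma_j|\le2\delta$. We fix the signs in
\eqref{eqn:inverse} so that both sides have the same sign, and take logarithms of the
absolute values. By \eqref{eqn:weights}, the equations for $\xi_j=\log\Lambda_j^+$ become
\begin{align}
 \label{eqn:system}
 \xi_j+\frac q2\sum_{l\prec j}\xi_l+\frac12\sum_{l\preceq j}\log z_l
 =\log\frac{|\gamma_j^+-\gamma_j|}{\ell_{k+1}^{q/2}\|s_k\|}+\mathcal{R}_j(\xi).
\end{align}
Here $l$ ranges over $\{1,2,3\}$, the symbol $l\prec j$ means
$a_l^{(i+1)}<a_j^{(i+1)}$, and $\mathcal{R}_j$ is continuous and negligible. Without
$\mathcal{R}$ the system is triangular with unit diagonal. Its solution is
$\xi^\circ=Aa^{(i+1)}+O(\nu^2)$, because the numbers \eqref{eqn:slack} vanish. On the unit
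ball around $\xi^\circ$, the system \eqref{eqn:system} therefore has the form
$\xi=\xi^\circ+(\text{a continuous negligible term})$. Brouwer's fixed point theorem
gives an exact solution, and state $i+1$ is reached.

\paragraph{The fifth step.}
We keep $(z_2,\hat v_2)$ as an eigenpair of $B_{k+1}^{-q}$. Thus $\Lambda_2^+$ has order
$1+\tau$, and $y_k$ has no component along $v_2^+=\hat v_2$. On the orthogonal complement
of $\hat v_2$ we use \eqref{eqn:inverse} with $\Lambda_0^+=\ell_{k+1}$ and
$\Lambda_j^+=\exp(a_j^{(5)}A)$ for $j=1,3$. For small $\tau$ the orders interlace:
\begin{align*}
 2-p-p\tau-\tau^2>2p-p^2>p^2+p^2\tau>p^2>0 .
\end{align*}
The numbers \eqref{eqn:slack} for the labels $1$ and $3$ are $p\tau^2$ and
$p^2-p^3(1+\tau)$, and both are positive. By Lemma \ref{lem:graded}(b), the eigenvectors
and $\gamma_1,\gamma_2,\gamma_3$ change negligibly. This is state $5$. For small $\tau$
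it has $a_1^{(5)}>a_2^{(5)}>a_3^{(5)}$.

\paragraph{The sixth step.}
We use \eqref{eqn:inverse} with $\Lambda_0^+=\ell_{k+1}$ and
$\Lambda_j^+=\exp(a_j^{(6)}A)$ for $j=1,2,3$. As $\tau\to0$, both $a^{(5)}$ and
$a^{(6)}$ tend to $(2-p,1,p^2)$. So $a^{(6)}$ strictly interlaces $T(a^{(5)})$ when
$\tau$ is small. The number $t_j$ in \eqref{eqn:slack} is the decrease of
$pa_j+\sum_{l>j}a_l$ from $a^{(5)}$ to $a^{(6)}$, namely
\begin{align*}
 t_1=(1-p)\tau+O(\tau^2),\qquad t_2=p\tau+O(\tau^2),\qquad t_3=p^3\tau+O(\tau^2).
\end{align*}
All three are positive for small $\tau$. Again the eigenvectors and
$\gamma_1,\gamma_2,\gamma_3$ change negligibly.

\paragraph{Repetition of the cycle.}
In each of the six steps $v_0$ changes negligibly, and
\begin{align*}
 \gamma_0^+=(v_0^+)^\top g_k+\ell_{k+1}(v_0^+)^\top s_k
 =(1-\alpha\ell_{k+1}/\ell_k)\gamma_0+(\text{negligible}).
\end{align*}
Hence $\gamma_0/\pi_k$ changes negligibly as well. The sum of these changes over all
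cycles tends to zero as $\nu_0\to\infty$, so $\gamma_0/\pi_k$ stays in $[1/2,2]$. The
scale of the next cycle is $\rho A$, and therefore state $6$ satisfies the assumptions
made on state $0$ of cycle $\nu+1$. The constants in our estimates depend only on those
assumptions, so they do not grow from one cycle to the next. For large $\nu_0$ the
construction continues indefinitely.

\subsection{The objective function}
\begin{proof}[Proof of Theorem \ref{thm:failure}]
 Below, $o(1)$ refers to $\nu_0\to\infty$ and is uniform in $k$. Let $u$ be the initial
 value of $v_0$, and put $x_k=-\sum_{j\ge k}s_j$. The construction gives
 \begin{align}
  \label{eqn:orbit}
  x_k=\pi_k(u+o(1)),\qquad -g_k^\top s_k=\frac{1+o(1)}{\alpha}\|s_k\|^2 .
 \end{align}
 The components of $y_k$ along $v_1^+,v_2^+,v_3^+$ are $O(\delta)$. Therefore
 $y_k=\ell_{k+1}s_k+O(e^{-\nu^2})$, where $\nu=\lfloor k/6\rfloor$. Thus $g_k$ converges
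 to a vector $g_\infty$, and $g_\infty\ne0$ because $\gamma_1\to1$. The vectors
 \begin{align*}
  e_k=g_k-g_\infty-x_k=-\sum_{j\ge k}(y_j-s_j)
 \end{align*}
 are $O(e^{-\nu^2})$ in case (i) and $O(\pi_k/k)$ in case (ii).

 Let $\chi$ be a $C^\infty$ function supported in the unit ball and equal to $1$ near the
 origin. Put $r_k=(1-c_1)\pi_k/4$ and
 \begin{align*}
  f(x)=g_\infty^\top x+\frac12\|x\|^2
  +\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\,e_k^\top(x-x_k).
 \end{align*}
 Since $\pi_{k+1}\le c_1\pi_k$, the terms of the sum have disjoint supports by
 \eqref{eqn:orbit}. The derivatives of order $l$ of the $k$-th term are
 $O(\|e_k\|r_k^{1-l})$. In case (i) this tends to zero as $k\to\infty$ for every $l$, so
 $f\in C^\infty$. In case (ii) it tends to zero for $l\le2$, so $f\in C^2$. In both cases
 $\nabla^2f=I+o(1)$ uniformly on $\Real^4$, $\nabla f(x_k)=g_k$ and
 $\nabla f(0)=g_\infty$. Hence $(x_k,B_k)$ is the run of the $h$-BFGS method on $f$ with
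 step length $\alpha$, and $x_k$ tends to the non-stationary point $0$.

 Finally, Taylor's formula and \eqref{eqn:orbit} give
 \begin{align*}
  \frac{f(x_{k+1})-f(x_k)}{g_k^\top s_k}=1-\frac\alpha2+o(1),\qquad
  \frac{g_{k+1}^\top s_k}{g_k^\top s_k}=1-\alpha+o(1).
 \end{align*}
 In both cases $1-\alpha/2>c_1$ and $|1-\alpha|<c_2$. So the strong Wolfe conditions hold
 at every step when $\nu_0$ is large.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}
We have studied the Bregman updates of Kanamori and Ohara \cite{KO1} for spectral
potentials. The self-correcting property of BFGS does not depend on an explicit rank-two
formula or on affine invariance. It follows from interlacing, and it holds exactly when
the dual coordinate $h'$ separates large eigenvalues at the rate \eqref{eqn:growth}.
Among the $\beta$-potentials, and for $n\ge4$, the same condition decides global
convergence on uniformly convex functions.

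Several questions remain open. For a general $h$ we have shown that \eqref{eqn:growth} is
necessary for self-correction, but not that it is necessary for convergence. The
counterexample uses four variables and a very ill-conditioned $B_0$, and we do not know
what happens for $n\le3$. The rate in Theorem \ref{thm:linear} is free of the dimension,
but our estimate of it deteriorates rapidly as $m$ decreases or $M$ grows. We have not
considered the cost of solving \eqref{eqn:projection}, and we make no claim that another
potential is more efficient than BFGS. Finally, Powell's theorem also covers convex
functions that are not uniformly convex, and it would be interesting to know which
spectral potentials share this property.

\appendix
\section{Proof of Lemma \ref{lem:graded}}
\label{app}
Put $K=B^{-q}$, $\kappa_i=\Lambda_i^{-q}$ and $\varepsilon_i=(v_i^\top s)^2$. We write
$X\simeq Y$ if $X/Y-1$ is negligible. Formula \eqref{eqn:cauchy} is used with $\Theta=K$.

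\begin{proof}[Proof of (a)]
 For every $j\le r+1$, the weight $\varepsilon_j$ has order $-2a_j$, and
 $\varepsilon_j/\kappa_j$ has order $(q-2)a_j$. The first of these orders increases
 strictly with $j$. The second decreases strictly, because $q>2$. The number
 $z^*=\varepsilon_i\kappa_{i+1}/\varepsilon_{i+1}$ has order
 $-2a_i-(q-2)a_{i+1}=-qd_i$, which lies strictly between the orders of $\kappa_i$ and
 $\kappa_{i+1}$. For $z^*/2\le z\le2z^*$ we therefore have
 \begin{align*}
  \sum_{j\le i}\frac{\varepsilon_j}{z-\kappa_j}\simeq\frac{\varepsilon_i}{z},\qquad
  \sum_{j>i}\frac{\varepsilon_j}{\kappa_j-z}\simeq
  \frac{\varepsilon_{i+1}}{\kappa_{i+1}}=\frac{\varepsilon_i}{z^*}.
 \end{align*}
 The difference of these sums is $\Gamma(z)$, so $\Gamma$ changes sign on
 $[z^*/2,2z^*]$. Its only zero in $(\kappa_i,\kappa_{i+1})$ is $z_i$. Hence $z_i$ has
 order $-qd_i$.
\end{proof}

\begin{proof}[Proof of (b)]
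 In the chain $\kappa_1<z_1<\kappa_2<\dots<z_r<\kappa_{r+1}$, the ratio of each term to
 the next is negligible. The residue of \eqref{eqn:cauchy} at $\kappa_i$ is
 \begin{align*}
  \varepsilon_i=\frac{\prod_j|\kappa_i-z_j|}{\prod_{j\ne i}|\kappa_i-\kappa_j|}
  \simeq\frac{\kappa_i^{i-1}\prod_{j\ge i}z_j}{\kappa_i^{i-1}\prod_{j>i}\kappa_j}
  =\prod_{j=i}^r\frac{z_j}{\kappa_{j+1}} .
 \end{align*}
 This is \eqref{eqn:weights}, and \eqref{eqn:slack} follows by taking orders. In
 particular $\varepsilon_1,\dots,\varepsilon_r$ are negligible, so $s=\pm v_{r+1}$ up to
 a negligible error.

 The vector $x=(K-z_iI)^{-1}s$ satisfies $s^\top x=-\Gamma(z_i)=0$ and $Kx=z_ix+s$. It is
 therefore a multiple of $\hat v_i$. Its squared components $X_j=(v_j^\top x)^2$ satisfy
 $X_j\simeq\varepsilon_j/z_i^2$ for $j\le i$ and $X_j\simeq\varepsilon_j/\kappa_j^2$ for
 $j>i$. Using $\varepsilon_j/\varepsilon_{j+1}\simeq z_j/\kappa_{j+1}$, we find
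 \begin{align*}
  \frac{X_j}{X_{j+1}}\simeq\frac{z_j}{\kappa_{j+1}}\quad(j<i),\qquad
  \frac{X_{i+1}}{X_i}\simeq\frac{z_i}{\kappa_{i+1}},\qquad
  \frac{X_{j+1}}{X_j}\simeq\frac{\kappa_j^2}{z_j\kappa_{j+1}}\quad(j>i).
 \end{align*}
 All these ratios are negligible. Hence $\hat v_i=\pm v_i$ up to a negligible error.
\end{proof}

\end{document}
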